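# Model-Free Exploration with Small Memory and No Resets

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how much an exploring agent must remember when it lives through a single trajectory of a discounted MDP with finitely many actions. We introduce Nested Delayed Q-learning (NDQ), which needs no resets, planner or replay, and prove two guarantees for every fixed integer $L\ge1$. First, suppose all Bellman backups have a KWIK learner that is accurate wherever it answers and abstains at most $M$ times, with $M$ polylogarithmic in the inverse failure probability. Then NDQ is PAC-MDP, and the number of learners it stores grows only as $M^{2/L}$. The second and main result concerns norm-bounded linear MDPs with $d$ features. There, a gradient version of NDQ reaches per-step regret $\epsilon$ after polynomially many steps. Its memory and time per step are $d^{1+1/L}$, up to logarithms and factors polynomial in the horizon, $1/\epsilon$ and the number of actions. The degrees of both sample bounds grow with $L$.

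## 1. Introduction

Delayed Q-learning (Strehl et al., 2006) explores a finite MDP efficiently while storing little more than a Q-function. Grande et al. (2014) extended it to continuous states with DGPQ, an algorithm based on Gaussian Processes (GPs) and meant for real-time control. Because overwriting part of a GP can destroy optimism elsewhere, DGPQ keeps its values in a Lipschitz table, and its bounds scale with a covering number.

Later algorithms generalize through features or kernels. They protect old knowledge by refitting on stored transitions (Jin et al., 2020), or by restarting the system and rerunning old policies (Zanette & Wainwright, 2022). Neither option is open to a small controller on a system that cannot be reset. This paper shows that neither is needed.

Our first contribution is a rule for deciding which overwrites to keep. NDQ runs delayed updates on $L$ time scales. Each level stores a few overwrites and erases them when it is full, and the level above retains a single Bellman backup in their place. Theorem 1 limits how often the same state can be relearned under this rule.

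The second is a model-free counterpart of the KWIK-Rmax theorem (Li et al., 2011). Theorem 2 turns a "Knows What It Knows" (KWIK) learner for Bellman backups, in the sense of Definition 2, into a PAC-MDP agent that stores few copies of it. Under the corresponding assumption on the MDP, the stored value function can therefore consist of GPs.

The third and main contribution removes the covariance matrix. In a linear MDP with $d$ features, Theorem 3 gives polynomial sample complexity with memory $d^{1+1/L}$, for fixed horizon, accuracy and number of actions, and up to logarithms. One linear value function already takes $d$ numbers. To our knowledge, all earlier provably efficient algorithms for this problem without resets use at least $d^2$.

Theorem 3 has three limitations. It bounds regret, and so permits a small rate of mistakes. Its memory includes a factor $(1-\gamma)^{-3}\epsilon^{-2}$, so the saving appears when $d$ is large compared with that factor. Its sample bound has degree $O(L^3)$ and is not a practical estimate.

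## 2. Background

### 2.1. Reinforcement Learning

The MDP has a measurable state space $S$, a set of $A$ actions, and discount $0\le\gamma<1$. Write $H=1/(1-\gamma)$ and let $X$ be the set of state-action pairs. Taking $x_t=(s_t,a_t)$ yields a reward $r_t\in[0,1]$ with mean $R(x_t)$ and a state $s_{t+1}\sim P(\cdot\mid x_t)$. The first state is arbitrary. We assume nothing about mixing or reachability. All sets and functions are measurable.

For $U:X\to[0,H]$, put $V_U(s)=\max_aU(s,a)$. The **backup** of $U$ is
$$\mathcal TU(x)=R(x)+\gamma\int V_U(s')\,P(ds'\mid x)\in[0,H].$$
The operator $\mathcal T$ is monotone and has fixed point $Q^*$. Let $V^*=V_{Q^*}$. Let $\mathcal F_t$ be the history up to $s_t$, including the agent's internal state.

**Definition 1** Step $t$ is a **mistake** if $\mathbb E[\sum_{j\ge0}\gamma^jr_{t+j}\mid\mathcal F_t]<V^*(s_t)-\epsilon$. An agent is **PAC-MDP** if, with probability $1-\delta$, it makes polynomially many mistakes over its infinite life (Strehl et al., 2009). Its **regret** (Liu & Su, 2020) is
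$$\mathrm{Reg}(T)=\sum_{t=1}^T\big((1-\gamma)V^*(s_t)-r_t\big).$$

### 2.2. KWIK Learners and Gaussian Processes

**Definition 2** An **$(\alpha,\delta_0,M)$-learner**, with integer $M\ge1$, holds a predictor $f:X\to\mathbb R\cup\{\perp\}$. The predictor changes only when the learner is fed an example $(x,y)$ with $f(x)=\perp$. Fix any $U:X\to[0,H]$, choose the inputs adaptively, and let the labels $y\in[0,H]$ have conditional mean $\mathcal TU(x)$. Then, with probability at least $1-\delta_0$:

- the learner is fed at most $M$ times;
- every predictor it holds is within $\alpha$ of $\mathcal TU$ wherever it is not $\perp$.

GP regression is the standard example. Suppose every backup has bounded norm in the RKHS of the kernel, and let the GP abstain where its confidence interval is too wide. For the RBF kernel on a bounded domain of fixed dimension, the bounds of Srinivas et al. (2010) and Chowdhury & Gopalan (2017) make $M$ polynomial in the norm, $A$, $H$, $1/\alpha$ and $\log(1/\delta_0)$.

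In real time, a GP is usually run with $d$ basis functions and a $d\times d$ covariance matrix (Csató & Opper, 2002). The matching assumption on the environment is the following.

**Definition 3** A **linear MDP** has known features $\phi:X\to\mathbb R^d$ with $\|\phi(x)\|\le1$. Its transitions are $P(\cdot\mid x)=\sum_i\phi_i(x)\mu_i$ for unknown finite signed measures $\mu_i$. Every backup equals $\theta^\top\phi$ for some $\theta$ with $\|\theta\|\le B$, where $B\ge1$ is known.

The normalization of Jin et al. (2020) gives $B=O(H\sqrt d)$.

### 2.3. Related Work

KWIK-Rmax learns a model and calls a planner. REKWIRE (Li & Littman, 2010) reduces finite-horizon RL to KWIK linear regression. Least-squares value iteration is efficient in linear MDPs (Jin et al., 2020) and under bounded eluder dimension (Wang et al., 2020), and it refits on past transitions. So do the algorithms that work without resets, including kernelized Q-learning (Liu & Su, 2022) and the optimistic average-reward methods of Wei et al. (2021) and Hong et al. (2025).

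Zanette & Wainwright (2022) avoid storing transitions. They use $\tilde O(d^3H^2)$ memory and $O(d^2A)$ time per step, and their $\sqrt T$ regret is much better than ours. However, they regenerate data by replaying policies from an initial distribution. John et al. (2024) and Lin et al. (2026) also reduce storage in the episodic setting. Without resets, the order of the data is outside the agent's control, and least squares on an arbitrarily ordered stream can require quadratic memory (Dagan et al., 2019).

Several of our ingredients are borrowed:

- Delayed overwrites and learner resets come from Delayed Q-learning and DGPQ.
- Nested levels recall Bentley & Saxe (1980) and the recursive cutting planes of Blanchard et al. (2023).
- Measuring uncertainty by fitting random prior functions is due to Osband et al. (2018) and Burda et al. (2019).
- Lemma 4 is the barycentric spanner argument of Awerbuch & Kleinberg (2008), used as a coverage condition in the spirit of Xie et al. (2023).

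The new elements are the rule for committing an overwrite and its analysis.

## 3. Nested Delayed Updates

### 3.1. The Algorithm

A **patch** is a function $h:X\to[0,H]\cup\{\infty\}$. Its **domain** is $K(h)=\{x:h(x)<\infty\}$. To overwrite $U$ by $h$ is to replace $U$ with $\min(U,h)$, so a value function is stored as a list of patches.

A naïve agent would add a patch whenever it found a large Bellman residual. If the environment shows it $d$ regions one after another, it collects $d$ patches of $d$ numbers each. It cannot simply refit one patch to all of them, since the old regions may not recur.

NDQ calls RUN$(L,U\equiv H)$, shown in Algorithm 1. The learners and the acting routine LEAF are specified in Sections 4 and 5.

**Algorithm 1** RUN$(\ell,U)$

```
 1: if ℓ = 0 then act in the MDP using LEAF(U), and return
 2: U_1 = U
 3: for i = 1, ..., k do
 4:     start a new level-ℓ learner whose target is the backup of U_i
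 5:     repeat
 6:         h = the learner's current patch, frozen during line 7
 7:         RUN(ℓ - 1, U_i)
 8:         the learner accepts that call, or rejects it and updates itself
 9:     until a call is accepted
10:     commit h_i = h, and set U_{i+1} = min(U_i, h_i)
11: erase h_1, ..., h_k and return
```

A call that is cut short is always rejected. We say that $h_i$ **accepts** the last call made on line 7 in iteration $i$. At most $Lk$ patches exist at any time.

Everything learned inside an accepted call is erased, and it may have involved many successive backups. The level above keeps only one. We now show that this still forces progress.

### 3.2. How Often a State Can Be Relearned

Fix $0<\Delta\le1$ and set
$$\alpha=\frac{\Delta}{4H},\qquad \Lambda=\frac{10H^3}{\Delta^2}.\tag{1}$$
Patches may be wrong on an exceptional set of states $Z$, provided that $P(Z\mid x)\le1/k$ for all $x$. Let $X^\circ$ be the set of pairs whose state is outside $Z$.

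**Definition 4** A patch $h$ with target $\mathcal TU$ is **accurate** if $\mathcal TU\le h\le\mathcal TU+2\alpha$ on $K(h)\cap X^\circ$. An execution is **nested** if $K(h')\cap X^\circ\subseteq K(h)$ whenever $h$ accepts a call that committed $h'$ on its own line 10.

**Lemma 1** Let $U$ arise from the constant $H$ by successive overwrites, each accurate for the backup of the function it overwrites. Then $U\ge\mathcal TU$ and $U\ge Q^*-H^2/k$ on $X^\circ$.

**Proof** The first inequality holds for the constant $H$. It survives an overwrite, because $\min(U,h)\ge\mathcal TU\ge\mathcal T\min(U,h)$ on $X^\circ$.

Let $e=\sup_{X^\circ}(Q^*-U)_+$. On $X^\circ$ we have $Q^*-U\le\mathcal TQ^*-\mathcal TU\le\gamma(e+H/k)$. Hence $e\le H^2/k$. ∎

The next lemma is the central step. A function $W_i$ in it represents knowledge that a lower level gained and then erased.

**Lemma 2** Let $U_{i+1}=\min(U_i,h_i)$ for $i\le k$, where $h_i$ is accurate for $\mathcal TU_i$. Let $W_1,\dots,W_k:X\to[0,H]$ satisfy
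$$W_i\ge\mathcal TW_i\ \text{ on }X^\circ,\qquad W_i\ge U_i\ \text{ on }X^\circ\setminus K(h_i).\tag{2}$$
Then for each $x\in X^\circ$, at most $\Lambda$ indices $i$ have $W_i(x)\le U_i(x)-2\Delta$.

**Proof** Define
$$c=\sup_{x\in X^\circ,\ 0\le l\le k}\ \sum_{i\le l}\big(U_{l+1}(x)-W_i(x)-\Delta/2\big)_+ .$$
This is at most $kH$. We first show that $c\le2H^2$.

Fix $x$ and $l$ for which the sum is positive, and let $j$ be the largest index with a positive term. That term is at most $H$. Since $W_j(x)<U_{l+1}(x)\le U_j(x)$, condition (2) gives $x\in K(h_j)$. Therefore
$$U_{l+1}(x)\le h_j(x)\le\mathcal TU_j(x)+\Delta/(2H).$$
For $i<j$, use $W_i(x)\ge\mathcal TW_i(x)$ and $1-1/H=\gamma$ to obtain
$$\big(U_{l+1}(x)-W_i(x)-\Delta/2\big)_+\le\gamma\int\big(V_{U_j}(s')-V_{W_i}(s')-\Delta/2\big)_+P(ds'\mid x).$$

Now sum the integrands over $i<j$. For $s'\notin Z$, choose an action $a$ maximizing $U_j(s',\cdot)$. This one action gives
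$$V_{U_j}(s')-V_{W_i}(s')\le U_j(s',a)-W_i(s',a)\quad\text{for every }i,$$
so the sum is at most $c$. For $s'\in Z$ it is at most $kH$, and $P(Z\mid x)\le1/k$. Thus $c\le H+\gamma c+H$, which gives $c\le2H^2$.

Finally, group the indices in the statement by the value of $\lfloor U_i(x)/\Delta\rfloor$. There are at most $2H/\Delta$ groups. If $l+1$ is the largest index in a group, every other member contributes at least $\Delta/2$ to the sum defining $c$. A group therefore has at most $4H^2/\Delta+1\le5H^2/\Delta$ members. ∎

A call that returns has $k$ accepted subcalls, each of which also returned. So if the top call returns, its accepted calls form a $k$-ary tree with $k^L$ leaves.

**Definition 5** Let a leaf have argument $U$ and be accepted by the level-1 patch $h$. Put
$$F=\{x\in K(h):U(x)-\mathcal TU(x)\ge2\Delta\}.$$
The leaf's **footprint** is $D=\{s:(s,a)\in F\text{ for some }a\}$.

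**Theorem 1** Suppose the top call returns, all committed patches are accurate, and the execution is nested. Then each state outside $Z$ lies in the footprints of at most $A\Lambda^L$ of the $k^L$ leaves.

**Proof** Fix $x\in X^\circ$ and mark the leaves with $x\in F$. We show that at most $\Lambda$ children of any node have a marked leaf in their subtree. Then at most $\Lambda^L$ leaves are marked, and summing over actions finishes the proof.

Let $U_i$ and $h_i$ be the functions and patches of the node. If the subtree of child $i$ has no marked leaf, put $W_i=U_i$. This satisfies (2) by Lemma 1. Otherwise choose a marked leaf in that subtree, with argument $U$ and set $F$. Let $W_i$ equal $\mathcal TU$ on $F$ and $U$ elsewhere.

Since $W_i\le U$, Lemma 1 gives $\mathcal TW_i\le\mathcal TU\le W_i$ on $X^\circ$. This is the first half of (2).

For the second half, follow the path from child $i$ to the leaf. Its first call is accepted by $h_i$, and each later call is accepted by a patch committed by the preceding one. By nesting and induction, every patch committed by a call on the path has its domain, within $X^\circ$, inside $K(h_i)$. The function $U$ is the minimum of $U_i$ and some of these patches. The set $F$ lies in the domain of one of them, or of $h_i$ itself. Hence $W_i=U_i$ on $X^\circ\setminus K(h_i)$.

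Lastly, $W_i(x)\le U(x)-2\Delta\le U_i(x)-2\Delta$. Lemma 2 bounds the number of such $i$ by $\Lambda$. ∎

The ratio of leaves to overlap thus grows like $(k/\Lambda)^L$. In both applications the MDP cannot hold that many substantial footprints. It follows that the top call never returns, which bounds the total amount of learning.

## 4. NDQ with KWIK Learners

In this section every learner is a fresh $(\alpha,\delta_0,M)$-learner, and $Z=\emptyset$.

The patch of a learner with predictor $f$ is $f+\alpha$, clipped to $[0,H]$. Its domain is the set where neither $f$ nor any current predictor at a higher level abstains. Those higher predictors do not change while the patch exists, so every execution is nested.

LEAF$(U)$ forms $U^+=\min(U,h)$, where $h$ is the current level-1 patch. It starts a level-0 learner $f_0$ with target $\mathcal TU^+$ and acts greedily for $U^+$. At each pair $x_t$ it does the following.

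1. If a current predictor at some level $0,\dots,L$ abstains at $x_t$, take the highest such learner. Feed it the label $r_t+\gamma V_{U'}(s_{t+1})$, where $\mathcal TU'$ is its target. If its level is positive, cut short and erase its running subcall.
2. Otherwise, if $U^+(x_t)-f_0(x_t)>4\Delta$, the leaf returns after this step.

A step of either kind is an **event**. Every call that returns is accepted. If the top call returns, or a learner would be fed more than $M$ times, the agent stops learning and acts arbitrarily.

We first show that KWIK learnability itself limits the number of footprints.

**Lemma 3** Suppose an $(\alpha,\delta_0,M)$-learner exists with $\delta_0\le1/(4M)$. Let $D_1,\dots,D_J\subseteq S$ cover each state at most $m$ times, where $m\ge1$. Suppose there are pairs $x_j$ with $\gamma H\,P(D_j\mid x_j)>2\alpha$. Then $J\le9M^2m$.

**Proof** Join distinct indices $i,j$ if $P(D_i\mid x_j)$ or $P(D_j\mid x_i)$ exceeds $1/(4M)$. Since $\sum_iP(D_i\mid x_j)\le m$, this graph has average degree at most $8Mm$. If $J>9M^2m$, Turán's bound gives an independent set of size $M+1$.

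Present its pairs to the learner in order. Feed the label $R(x)$ on each abstention, and stop at the first prediction. These labels are valid for the target $\mathcal T0=R$. So for some $j$, with probability at least $(1-\delta_0)/(M+1)$, the experiment stops at $x_j$ with a prediction within $\alpha$ of $R(x_j)$.

Repeat the experiment with $U(s,a)=H\mathbf 1\{s\in D_j\}$ and labels $R(x)+\gamma V_U(s')$, where $s'\sim P(\cdot\mid x)$. Each label fed before $x_j$ is unchanged with probability at least $1-1/(4M)$. The same outcome therefore has probability at least
$$\frac34\cdot\frac{1-\delta_0}{M+1}\ge\frac9{32M}>\delta_0 .$$
But $\mathcal TU(x_j)>R(x_j)+2\alpha$, so the prediction is now wrong. This contradicts Definition 2. ∎

**Theorem 2** Let $0<\epsilon\le1$, $0<\delta<1$ and $L\ge1$. Take $\Delta=\epsilon/(10H)$ in (1), and suppose an $(\alpha,\delta_0,M)$-learner is given. Put
$$k=\lfloor\Lambda(9AM^2)^{1/L}\rfloor+1,\qquad n=(M+2)\big(k(M+1)\big)^L\le27AM^{L+3}(4\Lambda)^L,$$
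and assume $n\delta_0\le\epsilon\delta/(8H)$. Then NDQ stores at most
$$Lk+1=O\big(LH^5\epsilon^{-2}(AM^2)^{1/L}\big)$$
learners. With probability at least $1-\delta$, it makes at most $\lceil8H^2n/\epsilon\rceil\lceil\log_2(2/\delta)\rceil$ mistakes.

When $M$ is polylogarithmic in $1/\delta_0$, the condition on $\delta_0$ can always be met, and the mistake bound is polynomial for each fixed $L$.

**Proof** *Number of events.* A leaf has at most $e_0=M+1$ events of its own. A level-$\ell$ call has at most $e_\ell=k(M+(M+1)e_{\ell-1})$ events at levels up to $\ell$. Since $e_\ell+1\le k(M+1)(e_{\ell-1}+1)$, there are at most $n$ events. The same recursion bounds the number of learners started. So the event $\mathcal E$ that some learner fails has probability at most $n\delta_0$.

*The top call does not return outside $\mathcal E$.* All patches are then accurate. Suppose a leaf returns at $x_t$. Then $x_t\in K(h)$, and
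$$\mathcal TU(x_t)\ge U^+(x_t)-2\alpha>\mathcal TU^+(x_t)+4\Delta-3\alpha\ge\mathcal TU^+(x_t)+3\Delta.$$

Consider a state $s$ with $V_U(s)-V_{U^+}(s)\ge2\Delta$. Its $U$-greedy pair $x$ has $U^+(x)\le U(x)-2\Delta$. Hence $x\in K(h)$ and $\mathcal TU(x)\le h(x)\le U(x)-2\Delta$, so $s$ lies in the footprint $D$. It follows that $3\Delta\le2\Delta+\gamma H\,P(D\mid x_t)$, and so $\gamma H\,P(D\mid x_t)\ge\Delta>2\alpha$.

If the top call returned, Theorem 1 and Lemma 3 would give $k^L\le9M^2A\Lambda^L$. This contradicts the choice of $k$.

*Mistakes.* Call a step clean if learning has not stopped, all predictors so far are accurate, and the step is not an event. This is determined before the step's outcome. At a clean step, $U^+\ge\mathcal TU^+$ everywhere by Lemma 1, so $U^+\ge Q^*$. Also $U^+(x_t)-\mathcal TU^+(x_t)\le5\Delta$, and $U^+$ does not change.

Let $\sigma\ge t$ be the first step that is not clean. Unrolling the last inequality up to $\sigma$ gives
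$$V^*(s_t)-\mathbb E\Big[\sum_{j\ge0}\gamma^jr_{t+j}\,\Big|\,\mathcal F_t\Big]\le5\Delta H+H\,\mathbb E[\gamma^{\sigma-t}\mid\mathcal F_t]\le\frac\epsilon2+H\Pr(\mathcal E\mid\mathcal F_t)+HY_t,$$
where $Y_t=\mathbb E[\sum_{u\ge t}\gamma^{u-t}\mathbf 1\{u\text{ is an event}\}\mid\mathcal F_t]$.

By Doob's inequality, with probability at least $1-\delta/2$ we have $\Pr(\mathcal E\mid\mathcal F_t)\le\epsilon/(4H)$ for all $t$. A mistake then requires $Y_t>\epsilon/(4H)$.

From any stopping time onward, the conditional expectation of $\sum_tY_t$ is at most $Hn$. By Markov's inequality, the chance of a further $\lceil8H^2n/\epsilon\rceil$ steps with $Y_t>\epsilon/(4H)$ is at most $1/2$. Applying this $\lceil\log_2(2/\delta)\rceil$ times completes the proof. ∎

## 5. NDQ without Covariance Matrices

Theorem 2 stores few learners, but a GP learner with $d$ features still holds $d^2$ numbers. We replace its covariance matrix with a few random prior draws. These misjudge some inputs, and their usual analysis fails if they influence their own training data. We therefore keep them hidden from the acting policy until their patch is committed.

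### 5.1. The Gradient Learner

Assume a linear MDP. The inputs are $0<\epsilon\le1$, $0<\delta<1$, and positive integers $L$ and $T$. Take $\Delta=\epsilon/5$ in (1). For an integer $q$ chosen below, set
$$k=\lfloor\Lambda(4dAH/\Delta)^{1/L}\rfloor+1,\qquad\tau_L=\frac\alpha{4B},\qquad\tau_{\ell-1}=\frac{\tau_\ell}{4\sqrt{qd}}.$$
Put $n_0=1$ and $\eta_0=H/\Delta$. For $1\le\ell\le L$, put
$$\eta_\ell=\frac1{n_{\ell-1}},\qquad m_\ell=\Big\lceil\frac{4qd\,\eta_{\ell-1}}{\eta_\ell\tau_\ell^2}\Big\rceil+1,\qquad n_\ell=k\,m_\ell\,n_{\ell-1}.$$
Finally, let $\zeta=\alpha/(2n_L)$ and $N=\lceil2H^2\zeta^{-2}\log(4(L+3)T/\delta)\rceil$.

The ratio $\eta_{\ell-1}/\eta_\ell$ is at most $k$ for $\ell=1$ and equals $km_{\ell-1}$ afterwards. Hence $m_\ell\le(6qdk/\tau_1^2)^\ell$, and $\log n_L=O(L^3\log(2qdABH/\epsilon))$. With $\lambda=\log(2dABHL/(\epsilon\delta))$, we can therefore choose $q=O(L^3\lambda)$ so that
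$$q\ge5\log(8kdALn_L^2/\delta).\tag{3}$$
We will also use the following consequences of $n_L\ge k\ge\Lambda\ge10$:
$$\frac1k\le\frac\Delta{10H},\qquad2\zeta\le\frac\Delta{40H},\qquad\frac HN\le\zeta.\tag{4}$$

**Acting.** LEAF$(U)$ acts greedily for $U$ in blocks of $N$ steps. A block is **bad** if its average of $U(x_t)-r_t-\gamma V_U(s_{t+1})$ exceeds $4\Delta$. The leaf returns after its first bad block. Data from the other blocks is discarded. If the top call returns, the agent stops learning and acts arbitrarily.

**Learning.** A level-$\ell$ learner with target $\mathcal TU$ holds $w\in\mathbb R^d$ and $G\in\mathbb R^{d\times q}$. Initially $w=0$, and $G=G_0$ has independent uniform $\pm1$ entries. Its patch is $w^\top\phi(x)+\alpha$, clipped to $[0,H]$, on the domain
$$\{x:\|G^\top\phi(x)\|\le\tau_\ell\}.$$

Write $\phi_t=\phi(x_t)$. Summing over all bad blocks inside one subcall, let
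$$\Sigma=\frac1N\sum_t\phi_t\phi_t^\top,\qquad b=\frac1N\sum_t\phi_t\big(r_t+\gamma V_U(s_{t+1})\big).$$
The learner accepts the subcall if
$$\eta_{\ell-1}\operatorname{tr}(G^\top\Sigma G)\le\tau_\ell^2/4.\tag{5}$$
Otherwise it updates $G\leftarrow G-\eta_\ell\Sigma G$ and $w\leftarrow w-\eta_\ell(\Sigma w-b)$.

Since $G$ and $w$ are frozen during the subcall, $\Sigma G$ and $\Sigma w-b$ can be accumulated one step at a time. The matrix $\Sigma$ is never formed.

### 5.2. Sample Complexity

Lemma 4 supplies a measure in which to count footprints, and Lemma 5 bounds the number of bad blocks. Lemma 6 controls the exceptional set. Lemma 7 then verifies the hypotheses of Theorem 1.

**Lemma 4** There is a measure $\nu$ on $S$ with $\nu(S)\le2d$ and $P(\cdot\mid x)\le\nu$ for all $x$.

**Proof** In the span of the features, choose a basis $\phi(x_1),\dots,\phi(x_r)$ whose absolute determinant is at least half the supremum over such bases. By Cramer's rule, every feature has coefficients in $[-2,2]$. Take $\nu=2\sum_iP(\cdot\mid x_i)$. ∎

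**Lemma 5** A level-$\ell$ learner makes at most $m_\ell$ subcalls. A level-$\ell$ call contains at most $n_\ell$ bad blocks.

**Proof** A leaf contains at most one bad block. Inductively, each subcall of a level-$\ell$ learner has $0\preceq\eta_\ell\Sigma\preceq I$. Thus for every $v$,
$$\|(I-\eta_\ell\Sigma)v\|^2\le\|v\|^2-\eta_\ell v^\top\Sigma v.\tag{6}$$
By (5) and (6), a rejection lowers $\|G\|_F^2$ by more than $\eta_\ell\tau_\ell^2/(4\eta_{\ell-1})$. Its initial value is $qd$. This gives the first claim, and the second follows. ∎

For a patch committed after $j$ rejections, let
$$\Pi=(I-\eta_\ell\Sigma_j)\cdots(I-\eta_\ell\Sigma_1),\qquad\text{so that }G=\Pi G_0.$$
Say that $x$ **fools** the patch if $\|G^\top\phi(x)\|<\frac12\|\Pi^\top\phi(x)\|$. Let $Z$ be the set of states at which some action fools some committed patch.

**Lemma 6** With probability at least $1-\delta/2$, $\nu(Z)\le1/k$.

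**Proof** Condition on the history just before a learner draws $G_0$. Until its patch is committed, $G_0$ affects the trajectory only through the decision to accept. Indeed, its subcalls receive $U_i$, which excludes this patch, and no higher level acts in the meantime.

Couple the execution with one in which this learner rejects every subcall. The two agree until the commit. In the second execution, the matrices $\Sigma_1,\Sigma_2,\dots$ are independent of $G_0$. So the committed $\Pi$ is one of at most $m_\ell\le n_L$ products, each independent of $G_0$.

For a fixed $v\ne0$ and a random sign vector $g$, we have $\mathbb E(g^\top v)^2=\|v\|^2$ and $\mathbb E(g^\top v)^4\le3\|v\|^4$. The Paley–Zygmund inequality gives $\Pr(|g^\top v|\ge\|v\|/2)\ge3/16$. Apply this to the $q$ columns of $G_0$ and to each candidate for $v=\Pi^\top\phi(x)$. A fixed $x$ then fools the patch with probability at most $n_L(13/16)^q$.

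At each level, every commit uses a new bad block. So at most $L(n_L+1)\le2Ln_L$ learners are started. By Fubini's theorem,
$$\mathbb E\,\nu(Z)\le4dALn_L^2(13/16)^q.$$
By (3), this is at most $\delta/(2k)$. Markov's inequality finishes the proof. ∎

We use the Azuma inequality in Hilbert space (Pinelis, 1994). It states that an average of $N$ martingale differences, each of norm at most $H$, exceeds $\zeta$ in norm with probability at most $2e^{-N\zeta^2/(2H^2)}$. So with probability at least $1-\delta/2$, every block completed by time $T$ has these properties.

- **(C1)** For each of the $L$ current targets $\mathcal TU$, the block average of $\phi_t\big(r_t+\gamma V_U(s_{t+1})-\mathcal TU(x_t)\big)$ has norm at most $\zeta$.
- **(C2)** For the leaf's argument $U$, the block average of $r_t+\gamma V_U(s_{t+1})-\mathcal TU(x_t)$ has absolute value at most $\zeta$.
- **(C3)** The fraction of the block's states lying in a set $E$ is at most $\nu(E)+2\zeta$, for two sets $E$. One is the footprint defined by $U$ and the current level-1 patch. The other is the part of $Z$ due to patches already committed.

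All these functions and sets are determined when the block begins. Property (C3) uses Lemma 4, and the second $\zeta$ in it pays for the block's first state.

**Lemma 7** Assume (C1)–(C3) and $\nu(Z)\le1/k$. Then, up to time $T$, all committed patches are accurate and the execution is nested. Moreover, every accepted leaf has $\nu(D\setminus Z)\ge\Delta/(2H)$.

**Proof** Any $x\in X^\circ$ in the domain of a committed level-$\ell$ patch satisfies
$$\|\Pi^\top\phi(x)\|\le2\tau_\ell.\tag{7}$$

*Accuracy.* Write the target as $\theta^\top\phi$ with $\|\theta\|\le B$. An update sends $w-\theta$ to
$$(I-\eta_\ell\Sigma)(w-\theta)+\eta_\ell(b-\Sigma\theta).$$
By (C1), the last term has norm at most $\eta_\ell n_{\ell-1}\zeta=\zeta$. Hence $w-\theta=-\Pi\theta+z$ with $\|z\|\le n_L\zeta$. By (7),
$$|(w-\theta)^\top\phi(x)|\le2B\tau_L+n_L\zeta=\alpha.$$
Adding $\alpha$ and clipping gives Definition 4.

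*Nesting.* Let the level-$\ell$ patch $h$ have matrix $G$ and accept a call with matrix $\Sigma$. Let $h'$ be committed by that call, with product $\Pi'$ and step size $\eta=\eta_{\ell-1}$. Its update matrices $\Sigma'_1,\dots,\Sigma'_j$ come from disjoint parts of the call, so $\sum_i\Sigma'_i\preceq\Sigma$.

Take $x\in K(h')\cap X^\circ$. Put $v_j=\phi(x)$ and $v_{i-1}=(I-\eta\Sigma'_i)v_i$. Then $v_0=\Pi'^\top\phi(x)$, and
$$\phi(x)-v_0=\sum_i\eta\Sigma'_iv_i,\qquad\sum_i\eta\,v_i^\top\Sigma'_iv_i\le1,$$
where the inequality telescopes from (6). By Cauchy–Schwarz, each column $g$ of $G$ satisfies $(g^\top(\phi(x)-v_0))^2\le\eta\,g^\top\Sigma g$. Using (5), (7) and $\|G\|_F\le\sqrt{qd}$,
$$\|G^\top\phi(x)\|\le2\sqrt{qd}\,\tau_{\ell-1}+\tau_\ell/2=\tau_\ell.$$
So $x\in K(h)$.

*Footprints.* In the leaf's bad block, (C2) makes the average of $U-\mathcal TU$ at least $3\Delta$. This difference never exceeds $H$, so it is at least $2\Delta$ on a fraction at least $\Delta/H$ of the steps. By (5) at level 1, at most a fraction $1/(4\eta_0)=\Delta/(4H)$ of the steps lie outside the domain of the accepting patch.

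Thus at least a fraction $3\Delta/(4H)$ of the block's states lie in $D$. By (C3) and (4),
$$\nu(D\setminus Z)\ge\frac{3\Delta}{4H}-2\zeta-\frac1k\ge\frac\Delta{2H}.\qquad∎$$

We can now prove the main result.

**Theorem 3** Consider any linear MDP and any initial state. Let $\lambda=\log(2dABHL/(\epsilon\delta))$. NDQ with gradient learners stores
$$O\big(L^4\lambda\,H^3\epsilon^{-2}(AH/\epsilon)^{1/L}\;d^{\,1+1/L}\big)$$
real numbers, and performs $O(A)$ times that many arithmetic operations per step. With probability at least $1-\delta$, for all $t\le T$,
$$\mathrm{Reg}(t)\le\epsilon t+T_0,\qquad T_0=(2dABHL\lambda/\epsilon)^{O(L^3)}\log(2T).$$
The implied constants are absolute.

**Proof** There are at most $Lk$ patches. Each takes $O(qd)$ numbers, including accumulators. A step evaluates each patch at $A$ pairs, and prefix minima then give all current value functions. This proves the memory and time bounds.

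With probability at least $1-\delta$, the hypotheses of Lemma 7 hold. Lemma 4 then gives $P(Z\mid x)\le1/k$ for all $x$. If the top call returned by time $T$, Lemma 7 and Theorem 1 would give
$$k^L\frac\Delta{2H}\le\sum_{\text{leaves}}\nu(D\setminus Z)\le A\Lambda^L\nu(S)\le2dA\Lambda^L.$$
This contradicts the choice of $k$. So the algorithm is still running, and by Lemma 5 at most $n_L$ blocks are bad.

Consider a completed block that is not bad, with argument $U$. Since $U(x_t)=V_U(s_t)$, shifting one index gives
$$\sum_t\big((1-\gamma)V_U(s_t)-r_t\big)\le4\Delta N+H.$$
Let $Z'$ be the part of $Z$ due to patches committed before this block. The accuracy argument of Lemma 7 applies to those patches outside $Z'$. So Lemma 1 gives $(1-\gamma)(V^*-V_U)\le H/k$ outside $Z'$. On $Z'$ the same quantity is at most 1. By (C3) and (4), the block's regret is at most
$$N\Big(4\Delta+\frac HN+\frac Hk+\frac1k+2\zeta\Big)\le5\Delta N=\epsilon N.$$
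Each bad block, and the final incomplete block, contributes at most $N$. Take $T_0=(n_L+1)N$. ∎

The result transfers to undiscounted tasks by the usual approximation (Wei et al., 2020).

**Corollary 1** Suppose $J^*+u(s)=\max_a\{R(s,a)+\int u\,dP(\cdot\mid s,a)\}$ for some $u:S\to[-\rho,0]$. Choose $H\ge\rho/\epsilon$ and assume Definition 3 for this $H$. Then the same algorithm satisfies, with probability at least $1-\delta$,
$$TJ^*-\sum_{t\le T}r_t\le2\epsilon T+T_0.$$

**Proof** Since $u\le0$, the function $v=HJ^*+u$ satisfies $\max_a\{R+\gamma\int v\,dP\}\ge v$. Hence $V^*\ge v$, and $(1-\gamma)V^*\ge J^*-\epsilon$. Apply Theorem 3. ∎

## 6. Conclusions

An agent that can neither replay nor regenerate its past can still explore efficiently while forgetting most of what it learns. One backup retained from each accepted lower-level call is enough. This gives a model-free PAC-MDP algorithm for KWIK-learnable backups, under the confidence condition of Theorem 2. In linear MDPs it gives polynomial sample complexity for the regret criterion, with memory and per-step time whose exponent in $d$ is arbitrarily close to one.

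Three questions remain open here. We have not obtained finitely many mistakes with the gradient learner. We have not removed the factor $\epsilon^{-2}$ from its memory. Taking $L\approx\log d$ reduces the memory to $d\,\mathrm{polylog}(d)$ for fixed remaining parameters, but makes our sample bound quasi-polynomial, and we do not know whether the absence of resets forces this loss.

## References

Awerbuch, B. and Kleinberg, R. Online linear optimization and adaptive routing. *JCSS*, 2008.

Bentley, J. L. and Saxe, J. B. Decomposable searching problems I: Static-to-dynamic transformation. *Journal of Algorithms*, 1980.

Blanchard, M., Zhang, J., and Jaillet, P. Memory-constrained algorithms for convex optimization via recursive cutting-planes. *NeurIPS*, 2023.

Burda, Y., Edwards, H., Storkey, A., and Klimov, O. Exploration by random network distillation. *ICLR*, 2019.

Chowdhury, S. R. and Gopalan, A. On kernelized multi-armed bandits. *ICML*, 2017.

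Csató, L. and Opper, M. Sparse on-line Gaussian processes. *Neural Computation*, 2002.

Dagan, Y., Kur, G., and Shamir, O. Space lower bounds for linear prediction in the streaming model. *COLT*, 2019.

Grande, R. C., Walsh, T. J., and How, J. P. Sample efficient reinforcement learning with Gaussian processes. *ICML*, 2014.

Hong, K., Chae, W., Zhang, Y., Lee, D., and Tewari, A. Reinforcement learning for infinite-horizon average-reward linear MDPs via approximation by discounted-reward MDPs. *AISTATS*, 2025.

Jin, C., Yang, Z., Wang, Z., and Jordan, M. I. Provably efficient reinforcement learning with linear function approximation. *COLT*, 2020.

John, P. G., Bhattacharyya, A., Maniu, S., Myrisiotis, D., and Wu, Z. Efficient, low-regret, online reinforcement learning for linear MDPs. arXiv:2411.10906, 2024.

Li, L. and Littman, M. L. Reducing reinforcement learning to KWIK online regression. *Annals of Mathematics and Artificial Intelligence*, 2010.

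Li, L., Littman, M. L., Walsh, T. J., and Strehl, A. L. Knows what it knows: a framework for self-aware learning. *Machine Learning*, 2011.

Lin, M. Q., Asad, R., Tan, K., Ishfaq, H., Szepesvári, C., and Vaswani, S. Optimistic actor-critic with parametric policies for linear Markov decision processes. arXiv:2603.28595, 2026.

Liu, S. and Su, H. Regret bounds for discounted MDPs. arXiv preprint, 2020.

Liu, S. and Su, H. Provably efficient kernelized Q-learning. arXiv:2204.10349, 2022.

Osband, I., Aslanides, J., and Cassirer, A. Randomized prior functions for deep reinforcement learning. *NeurIPS*, 2018.

Pinelis, I. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 1994.

Srinivas, N., Krause, A., Kakade, S., and Seeger, M. Gaussian process optimization in the bandit setting: No regret and experimental design. *ICML*, 2010.

Strehl, A. L., Li, L., Wiewiora, E., Langford, J., and Littman, M. L. PAC model-free reinforcement learning. *ICML*, 2006.

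Strehl, A. L., Li, L., and Littman, M. L. Reinforcement learning in finite MDPs: PAC analysis. *JMLR*, 2009.

Wang, R., Salakhutdinov, R., and Yang, L. Reinforcement learning with general value function approximation: Provably efficient approach via bounded eluder dimension. *NeurIPS*, 2020.

Wei, C.-Y., Jafarnia-Jahromi, M., Luo, H., Sharma, H., and Jain, R. Model-free reinforcement learning in infinite-horizon average-reward Markov decision processes. *ICML*, 2020.

Wei, C.-Y., Jafarnia-Jahromi, M., Luo, H., and Jain, R. Learning infinite-horizon average-reward MDPs with linear function approximation. *AISTATS*, 2021.

Xie, T., Foster, D. J., Bai, Y., Jiang, N., and Kakade, S. M. The role of coverage in online reinforcement learning. *ICLR*, 2023.

Zanette, A. and Wainwright, M. J. Stabilizing Q-learning with linear architectures for provably efficient learning. *ICML*, 2022.
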